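# Optimal Value Functions and the Limits of Strong Duality in Generalized Polyhedral Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider generalized polyhedral convex optimization problems in Banach spaces whose data depend affinely on a parameter $t\in[-1,1]$, with surjective equality operators and finite optimal values. We determine which optimal value functions occur when strong Fenchel duality, or one of the two sufficient conditions of Luan and Yao, holds for every $t$. Their polyhedrality condition gives exactly the piecewise meromorphic functions. Their closedness condition gives exactly the functions that are real analytic off a countable closed set. Strong duality itself gives exactly the functions that are Lipschitz on each member of a countable closed cover. Here "Lipschitz" becomes "differentiable" in reflexive spaces and "operator Lipschitz" in Hilbert spaces. As a consequence, some family on $\ell_2$ has a $C^1$ optimal value function for which strong duality fails at a residual set of parameters in every affine formulation on a Hilbert space.

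## 1 Introduction

A *generalized polyhedral convex set*, in the sense of Bonnans and Shapiro [3], is obtained by imposing finitely many continuous linear inequalities on a closed affine subspace. It is *polyhedral* if the subspace can be taken to be the whole space. The same terms are applied to functions through their epigraphs. A calculus for these objects was developed by Luan, Yao, and Yen [11].

Luan and Yao [10] studied the minimization of such a function $f$ over such a set $D$, together with the Fenchel dual problem. For a solvable problem, they proved strong duality if $f$ or $D$ is polyhedral [10, Theorem 5.3], and also if the space is Banach and $D-\operatorname{dom}f$ is closed [10, Theorem 5.6]. They ended by asking whether feasibility of both problems is enough. Later, Luan, Nam, Thieu, and Yen [9] showed that a separation criterion for polyhedra fails for generalized polyhedra. Zălinescu [14] gave counterexamples concerning the value functions of conic linear programs.

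Our purpose is to measure how much of strong duality the two conditions of [10] capture, and how much any condition could capture. The measure should not depend on how a problem is written. We therefore let the data depend affinely on one parameter and ask which optimal value functions can occur, allowing any number of inequalities and any choice of variables. In finite dimensions these functions are piecewise rational; see [6], and [4] for recent complexity results.

For the affine families of Definition 2.1, which have surjective equality operators and finite values, we obtain the following table. The prefix $\sigma$ means "on each member of a countable closed cover".

| Required for every $t$ | Spaces | Functions that occur |
|---|---|---|
| $f_t$ or $D_t$ polyhedral | Banach, or just $\ell_2$ | piecewise meromorphic |
| $D_t-\operatorname{dom}f_t$ closed | Banach, or just $\ell_2$ | real analytic off a countable closed set |
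| strong duality | Hilbert, or just $\ell_2$ | $\sigma$-operator Lipschitz |
| strong duality | reflexive | $\sigma$-differentiable |
| strong duality | Banach | $\sigma$-Lipschitz |

Each row is exact, and each class is strictly smaller than the next. Thus the conditions of [10] stop at analyticity, while the last three rows are the limit for every possible strong duality theorem. The table says which functions are attained by *some* family. A regular value function does not imply strong duality for a given family.

We also show that every continuous function occurs on $\ell_2$ with both problems solvable. The question in [10] therefore has a negative answer, with gaps that no affine reformulation having the same values can remove.

We know of no earlier description of these classes, but several tools have known origins. The link between operator Lipschitz functions and divided differences is classical [1], and their differentiability is due to Johnson and Williams [7]. Building a linear pencil from divided differences is the idea of the Loewner framework for rational interpolation [12]. Proposition 4.4 adapts arguments from the perturbation theory of operators with closed range, due to Kato [8], Apostol [2], and Müller [13].

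Section 2 fixes the setting. Section 3 proves the last three rows of the table, and Section 4 the first two. Section 5 treats duality gaps and separates the classes.

## 2 Preliminaries

All spaces are real, and $T=[-1,1]$.

**Definition 2.1.** An *affine family* on a Banach space $X$ consists of the problems
$$(\mathcal P_t)\qquad \min\{f_t(x)\mid x\in D_t\}\qquad(t\in T),$$
where
$$\begin{aligned}
D_t&=\{x\mid A_tx=y_t,\ \langle x^*_{i,t},x\rangle\le\alpha_{i,t},\ i=1,\dots,p\},\\
\operatorname{dom}f_t&=\{x\mid B_tx=z_t,\ \langle u^*_{j,t},x\rangle\le\gamma_{j,t},\ j=1,\dots,q\},\\
f_t(x)&=\max_{1\le k\le m}\big(\langle v^*_{k,t},x\rangle+\beta_{k,t}\big)\qquad(x\in\operatorname{dom}f_t).
\end{aligned}$$
We require that all data be affine in $t$, that $A_t$ and $B_t$ be bounded operators onto fixed Banach spaces $Y$ and $Z$, and that the optimal value $\varphi(t)$ be finite for every $t\in T$. We call $\varphi$ the *value function*.

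Surjectivity is part of the usual representation [3, Remark 2.196], and it excludes no value function. Indeed, one can put all equations in $D_t$, add slack variables to them, and set the slacks to zero in $\operatorname{dom}f_t$.

The dual problem is
$$(\mathcal D_t)\qquad\max_{x^*\in X^*}d_t(x^*),\qquad d_t(x^*)=\inf_{x\in X}\big[f_t(x)+\langle x^*,x\rangle\big]-\sup_{x\in D_t}\langle x^*,x\rangle .$$
By [10, Theorems 3.1, 5.1 and 5.7], $(\mathcal P_t)$ has a solution, $d_t\le\varphi(t)$, and $(\mathcal D_t)$ has a solution whenever $d_t$ is finite somewhere. *Strong duality* holds at $t$ if $d_t(x^*)=\varphi(t)$ for some $x^*$.

For $\xi=(x,r,\tau)\in\widehat X:=X\times\mathbb R^2$, put $C_t\xi=(A_tx-\tau y_t,\,B_tx-\tau z_t)$. Let $n=p+q+m$, and let $G_t\xi\in\mathbb R^n$ have the components
$$\tau\alpha_{i,t}-\langle x^*_{i,t},x\rangle,\qquad \tau\gamma_{j,t}-\langle u^*_{j,t},x\rangle,\qquad r-\langle v^*_{k,t},x\rangle-\tau\beta_{k,t}.$$
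Then $C_t=C_0+tC'$ and $G_t=G_0+tG'$ for some bounded operators $C',G'$, and
$$\varphi(t)=\min\{r\mid C_t\xi=0,\ G_t\xi\ge0,\ \tau=1\}.\tag{2.1}$$

**Lemma 2.2.** *If strong duality holds at $t$, then there exist $\lambda\in\mathbb R^n_+$ and $\eta\in(Y\times Z)^*$ such that*
$$r-\varphi(t)\tau=\langle\lambda,G_t\xi\rangle+\langle\eta,C_t\xi\rangle\qquad(\xi\in\widehat X).\tag{2.2}$$

*Proof.* We omit $t$. Let $\bar x$ be a solution and let $d(x^*)=f(\bar x)$. Both extrema defining $d(x^*)$ are then attained at $\bar x$, so $0\in\partial f(\bar x)+N_D(\bar x)$. By [11, Proposition 4.2 and Theorem 4.14],
$$N_D(\bar x)=\operatorname{cone}\{x_i^*\}+(\ker A)^\perp,\qquad \partial f(\bar x)=\operatorname{conv}\{v_k^*\}+\operatorname{cone}\{u_j^*\}+(\ker B)^\perp,$$
where only the indices active at $\bar x$ appear. Surjectivity gives $(\ker A)^\perp=A^*Y^*$ and $(\ker B)^\perp=B^*Z^*$.

Hence there are $\eta$ and $\lambda\ge0$ for which the right side of (2.2) is independent of $x$, where $\lambda$ is supported on the active indices and its last $m$ components sum to one. That side has the form $r+\kappa\tau$. It vanishes at $(\bar x,\varphi,1)$, so $\kappa=-\varphi$. ∎

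**Lemma 2.3.** *The set $D_t-\operatorname{dom}f_t$ is closed if and only if $(A_t,B_t):X\to Y\times Z$ has closed range. This range equals that of $C_t$.*

*Proof.* We omit $t$. The last assertion holds because the problem is feasible.

Let $M_0\subset\ker A$ and $N_0\subset\ker B$ be the subspaces on which the $x_i^*$, respectively the $u_j^*$, vanish. Then $V=M_0+N_0$ has finite codimension in $\ker A+\ker B$. Moreover, $D-\operatorname{dom}f=P+V$ for a nonempty finite-dimensional polyhedron $P$. Since $V$ is the range of a bounded operator on $M_0\times N_0$, it is closed as soon as it has finite codimension in a closed subspace.

If $P+V$ is closed, then $\overline V\subset V+\operatorname{span}P$. So $V$ is closed, and hence so is $\ker A+\ker B$. Conversely, if $\ker A+\ker B$ is closed, then $V$ is closed. In that case $P+V$ is closed, being the preimage of a finite-dimensional polyhedron in $X/V$.

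Finally, $(Ax_1,Bx_2)$ lies in the range of $(A,B)$ exactly when $x_1-x_2\in\ker A+\ker B$. The maps sending $(x_1,x_2)$ to $(Ax_1,Bx_2)$ and to $x_1-x_2$ are continuous open surjections. Thus the range is closed if and only if $\ker A+\ker B$ is closed. ∎

Let $K\subset\mathbb R$ be compact and $\varphi:K\to\mathbb R$. For $s\ne t$, write $\varphi[s,t]=(\varphi(s)-\varphi(t))/(s-t)$. We call $\varphi$ *differentiable on $K$* if $\varphi[s,t]$ has a finite limit as $s\to t$ in $K$, for every nonisolated $t\in K$. We call it *operator Lipschitz on $K$* if it is continuous and there is a constant $c$ with
$$\|\varphi(R_1)-\varphi(R_2)\|\le c\|R_1-R_2\|$$
for all self-adjoint Hilbert space operators $R_1,R_2$ with spectra in $K$. A function on $T$ is *$\sigma$-Lipschitz* if $T$ is a countable union of compact sets on each of which it is Lipschitz. The terms *$\sigma$-differentiable* and *$\sigma$-operator Lipschitz* are defined in the same way.

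**Definition 2.4.** A function $\varphi$ *factors on $S\subset\mathbb R$ through* a Banach space $E$ if there are $a_s\in E$ and $b_t\in E^*$ with
$$\varphi(s)-\varphi(t)=(s-t)\langle b_t,a_s\rangle\qquad(s,t\in S).\tag{2.3}$$
It factors *boundedly* if both families can be chosen bounded.

The next result combines the Schur multiplier criterion for operator Lipschitz functions with Grothendieck's description of Schur multipliers.

**Theorem 2.5** (See [1, Chapters 2 and 3]). *A function on a compact set $K\subset\mathbb R$ is operator Lipschitz if and only if it factors boundedly on $K$ through a Hilbert space.*

## 3 The Range of Strong Duality

**Theorem 3.1** (Value functions under strong duality). *A function $\varphi:T\to\mathbb R$ is the value function of an affine family with strong duality at every $t$*

(a) *on some Banach space if and only if it is $\sigma$-Lipschitz;*

(b) *on some reflexive Banach space if and only if it is $\sigma$-differentiable;*

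(c) *on some Hilbert space if and only if it is $\sigma$-operator Lipschitz.*

*In* (c) *the space can be taken to be $\ell_2$. In each case the family can be chosen without inequalities, with $f_t$ independent of $t$ and linear on its domain.*

The proof uses three lemmas. The first extracts a factorization from solutions and multipliers.

**Lemma 3.2.** *For an affine family, let $\Sigma$ be the set of parameters at which strong duality holds. Then $\Sigma$ is a countable union of sets $S$ such that $\varphi$ factors boundedly on $S$ through $\mathbb R^n\times Y\times Z$, and the restriction of $\varphi$ to $\overline S\cap\Sigma$ is continuous.*

*Proof.* For $t\in\Sigma$, choose a minimizer $\xi_t$ in (2.1) and multipliers $b_t=(\lambda_t,\eta_t)$ satisfying (2.2). Put $a_t=-(G'\xi_t,C'\xi_t)$. Evaluating (2.2) at $\xi_s$ and using $C_s\xi_s=0$ gives
$$\varphi(s)-\varphi(t)=\langle\lambda_t,G_s\xi_s\rangle+(s-t)\langle b_t,a_s\rangle\qquad(s,t\in\Sigma).\tag{3.1}$$
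The first term on the right is nonnegative, and it is zero for $s=t$. It is therefore zero whenever $G_s\xi_s$ and $G_t\xi_t$ vanish at the same indices.

For $I\subset\{1,\dots,n\}$ and $j\in\mathbb N$, let $S$ consist of those $t\in\Sigma$ for which $\|a_t\|,\|b_t\|\le j$ and $G_t\xi_t$ vanishes exactly on $I$. These sets cover $\Sigma$, and (2.3) holds on each of them. In particular, $\varphi|_S$ is Lipschitz.

Using (3.1) in both orders, we also get
$$|\varphi(s)-\varphi(t)|\le j\max\{\|a_t\|,\|b_t\|\}\,|s-t|\qquad(s\in S,\ t\in\Sigma).$$
So $\varphi$ agrees on $\overline S\cap\Sigma$ with the Lipschitz extension of $\varphi|_S$ to $\overline S$. ∎

**Lemma 3.3.** *Let $\varphi$ be continuous on a compact set $K\subset\mathbb R$.*

(i) *If $\varphi$ factors boundedly on a dense subset of $K$ through a Banach (resp. reflexive, Hilbert) space, then it is Lipschitz (resp. Lipschitz and differentiable, operator Lipschitz) on $K$.*

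(ii) *Conversely, each of these properties gives a bounded factorization on $K$ through a Banach (resp. reflexive, separable Hilbert) space.*

*Proof.* (i) The Banach case is immediate. Suppose that the space is reflexive. For each $s\in K$, choose a sequence in the dense subset that tends to $s$ and along which both families converge weakly. Take the weak limits as the new $a_s$ and $b_s$. Passing to the limit in one variable at a time extends (2.3) to $K$. The Hilbert case now follows from Theorem 2.5.

To prove differentiability, let $s_i\to t$ and $t_j\to t$ in $K\setminus\{t\}$, with $\varphi[s_i,t]\to\alpha$ and $\varphi[t_j,t]\to\beta$. We may assume that $a_{s_i}\to a$ and $b_{t_j}\to b$ weakly. Then $\langle b,a_{s_i}\rangle=\varphi[s_i,t]$ and $\langle b_{t_j},a\rangle=\varphi[t_j,t]$. Hence $\alpha=\langle b,a\rangle=\beta$. The difference quotients at $t$ are bounded and have only one cluster value, so they converge.

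(ii) In the Banach case, take $a_s=\varphi[s,\cdot]\in\ell_\infty(K)$, with $\varphi[s,s]=0$, and let $b_t$ be evaluation at $t$.

If $\varphi$ is also differentiable, put $\varphi[s,s]=\varphi'(s)$ at the nonisolated points. The kernel $\varphi[s,t]$ is then bounded and separately continuous. By dominated convergence, $s\mapsto a_s\in C(K)$ is weakly continuous, so its image is weakly compact. By [5], every weakly compact set lies in the image of the unit ball of a reflexive space under a bounded operator. Lift the $a_s$ to that ball, and compose the evaluations with that operator.

In the Hilbert case, restrict the factorization of Theorem 2.5 to a countable dense subset of $K$. Its vectors lie in a separable closed subspace, and the extension in (i) stays in that subspace. ∎

**Lemma 3.4.** *Let $T=\bigcup_{j\ge1}K_j$ with $K_j$ compact, and suppose that $\varphi$ factors on $K_j$ through $E_j$. Then $\varphi$ factors on $T$, not necessarily boundedly, through the $\ell_2$-sum of the spaces $E_j\oplus\ell_2$.*

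*Proof.* Denote the given factorizations by $a^j_s,b^j_t$. Let $H$ be the Sobolev space $W^{1,2}(-1,1)$, and let $k_s\in H$ represent evaluation at $s$. For $t\notin K_j$, choose $\chi_{j,t}\in H$ equal to $1/(s-t)$ at all $s\in K_j$. In $H\times H$, put
$$c_s=(\varphi(s)k_s,\ k_s),\qquad e_{j,t}=(\chi_{j,t},\ -\varphi(t)\chi_{j,t}).$$
Then $\langle c_s,e_{j,t}\rangle=\varphi[s,t]$ for $s\in K_j$ and $t\notin K_j$.

Let $\nu(t)$ be the least $j$ with $t\in K_j$. Define $a_t$ in the $\ell_2$-sum of the spaces $E_j\oplus(H\times H)\oplus(H\times H)$, and $b_t$ in its dual, by the following $j$th components:
$$\begin{array}{c|ccc}
 & j<\nu(t) & j=\nu(t) & j>\nu(t)\\ \hline
a_t & (0,0,e_{j,t}) & (a^j_t,c_t,0) & 0\\
b_t & (0,e_{j,t},0) & (b^j_t,0,c_t) & 0
\end{array}$$
Each vector has finitely many nonzero components. Only $j=\min\{\nu(s),\nu(t)\}$ contributes to $\langle b_t,a_s\rangle$. Its contribution is $\langle b_t^j,a_s^j\rangle$, $\langle c_s,e_{j,t}\rangle$, or $\langle c_t,e_{j,s}\rangle$, according as $\nu(s)$ is equal to, less than, or greater than $\nu(t)$. For $s\ne t$, this is $\varphi[s,t]$ in each case. ∎

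*Proof of Theorem 3.1.* The spaces $Y$ and $Z$ are isomorphic to quotients of $X$. Hence $\mathbb R^n\times Y\times Z$ is reflexive, or isomorphic to a Hilbert space, whenever $X$ is. Necessity follows from Lemma 3.2 with $\Sigma=T$ and Lemma 3.3(i).

For sufficiency, note first that if $\varphi$ is differentiable on a compact set $K$, then the compact sets
$$\{t\in K\mid |\varphi(s)-\varphi(t)|\le j|s-t|\ \text{ for all }s\in K\}\qquad(j\in\mathbb N)$$
cover $K$. So in (b) we may assume that $\varphi$ is also Lipschitz on each piece. Lemmas 3.3(ii) and 3.4 now give a factorization (2.3) on $T$ through a Banach, reflexive, or separable Hilbert space $E$, respectively.

Let $X=\mathbb R^2\times E\times E$, with elements $x=(\sigma,\rho,u,w)$, and put
$$\omega_s=(1,\varphi(s),a_s,sa_s),\qquad M=\overline{\operatorname{span}}\{\omega_s\mid s\in T\},\qquad D_t=\{x\mid\sigma=1,\ w=tu\}.\tag{3.2}$$
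Let $f(x)=\rho$ on $M$ and $f(x)=+\infty$ elsewhere. The operator $A_tx=(\sigma,w-tu)$ and the quotient map $B:X\to X/M$ are surjective.

Fix $t$, and define
$$\langle x^*,x\rangle=-\varphi(t)\sigma-\langle b_t,w-tu\rangle .$$
By (2.3), $\rho+\langle x^*,x\rangle$ vanishes at every $\omega_s$, and hence on $M$. On $D_t$, the functional $x^*$ equals $-\varphi(t)$. Thus $d_t(x^*)=\varphi(t)=f(\omega_t)$, where $\omega_t\in D_t$. By weak duality, the optimal value is $\varphi(t)$ and strong duality holds. ∎

## 4 The Range of the Known Sufficient Conditions

A function is *meromorphic on* a compact interval $J$ if near each point of $J$ it is a quotient of real analytic functions. Unless it is identically zero, it has finitely many zeros and poles in $J$. We call $\varphi:J\to\mathbb R$ *piecewise meromorphic* if, after finitely many points are removed, it agrees on each remaining interval with a function meromorphic on all of $J$.

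**Theorem 4.1** (Value functions under polyhedrality). *A function $\varphi:T\to\mathbb R$ is the value function of an affine family in which $f_t$ or $D_t$ is polyhedral for every $t$ if and only if it is piecewise meromorphic. The family can be chosen on $\ell_2$.*

**Theorem 4.2** (Value functions under closedness). *A function $\varphi:T\to\mathbb R$ is the value function of an affine family in which $D_t-\operatorname{dom}f_t$ is closed for every $t$ if and only if it is real analytic off a countable closed set. The family can be chosen on $\ell_2$.*

Both necessity statements rest on the following lemma.

**Lemma 4.3.** *Let $J\subset T$ be a nondegenerate compact interval. Suppose that a closed subspace $M\subset\widehat X$ and a closed subspace $R$ satisfy $\ker C_t\subset M$ and $C_tM=R$ for all $t\in J$. Then the function (2.1) is piecewise meromorphic on $J$.*

*Proof.* Since $C_t$ is affine in $t$, it maps $M$ into $R$ for all real $t$, and so does $C'$. Put
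$$W_t=\{(r,\tau,G_t\xi)\mid\xi\in M,\ C_t\xi=0\}\subset\mathbb R^{n+2}.$$

Fix $t_0\in J$. By the open mapping theorem and successive approximation, there are an open interval $I\ni t_0$ and $\kappa>0$ such that, for $s\in I$, every $y\in R$ has a $C_s$-preimage in $M$ of norm at most $\kappa\|y\|$. Shrink $I$ so that $\kappa\|C'\|\,|I|<1$.

Given $s\in I$ and $\xi_0\in M\cap\ker C_s$, choose such preimages successively to solve $C_s\xi_{j+1}=-C'\xi_j$. The series $\xi(t)=\sum_j(t-s)^j\xi_j$ converges on $I$ and satisfies $C_t\xi(t)=0$. So every vector of $W_s$ is the value at $s$ of an analytic function $w$ with $w(t)\in W_t$ on $I$. Apply this to a basis of a space $W_s$ of maximal dimension $k$. After shrinking $I$ around $t_0$, we obtain $k$ analytic functions that form a basis of $W_t$ for all but finitely many $t\in I$.

Cover $J$ by finitely many such intervals. Comparison on overlaps shows that $k$ is the same for all of them. It also shows that a $k\times k$ minor which is not identically zero for one local basis is not identically zero for any. Multiply each local basis matrix by the inverse of the corresponding square block. The results agree on overlaps. They define functions $w_1,\dots,w_k$, meromorphic on $J$, which form a basis of $W_t$ outside a finite set.

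Outside that set, $\varphi(t)$ is the least $r$ such that
$$\textstyle\sum_i\theta_iw_i(t)\in\{r\}\times\{1\}\times\mathbb R^n_+\quad\text{for some }\theta\in\mathbb R^k.$$
Eliminate $\theta$ by the Fourier–Motzkin method. Before each step, and at the end, subdivide $J$ at the zeros and poles of the coefficients that are not identically zero. All coefficients remain meromorphic on $J$. On each resulting interval, $\varphi$ is the maximum of finitely many meromorphic functions. A last subdivision at the isolated zeros of their differences completes the proof. ∎

**Proposition 4.4.** *In any affine family, there are at most countably many $t$ such that $D_t-\operatorname{dom}f_t$ is closed and $\varphi$ is not real analytic near $t$.*

*Proof.* If $D_t-\operatorname{dom}f_t$ is closed, then by Lemma 2.3 the parameter $t$ belongs to one of the sets
$$\Gamma_j=\{t\in T\mid \operatorname{dist}(\xi,\ker C_t)\le j\|C_t\xi\|\ \text{ for all }\xi\}\qquad(j\in\mathbb N).$$
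Each $\Gamma_j$ has at most countably many isolated points. Let $t_0\in\Gamma_j\cap(-1,1)$ be nonisolated in $\Gamma_j$. Let $M$ be the closed span of the spaces $\ker C_s$ with $s\in T\setminus\{t_0\}$.

For $\xi\in\ker C_{t_0}$ and $s\in\Gamma_j$, we have $\operatorname{dist}(\xi,\ker C_s)\le j|s-t_0|\,\|C'\xi\|$. Letting $s\to t_0$ gives $\ker C_{t_0}\subset M$. Since $C_{t_0}$ has closed range, it follows that $R=C_{t_0}M$ is closed.

For $\xi\in\ker C_s$ with $s\ne t_0$, we have $C'\xi=C_{t_0}\xi/(t_0-s)\in R$. Hence $C'M\subset R$. So $C_t$ maps $M$ into $R$, and onto $R$ when $t$ is near $t_0$.

By Lemma 4.3, $\varphi$ is analytic in a punctured neighborhood of $t_0$. If $t_0$ is a point of nonanalyticity, it is therefore an isolated one. There are at most countably many such points. ∎

For the constructions we use a standard operator. Let $\Omega\subset\mathbb C$ be bounded, open, and symmetric about $\mathbb R$. Let $H_\Omega$ be the real Hilbert space of square integrable holomorphic functions on $\Omega$ satisfying $x(\bar z)=\overline{x(z)}$. Let $Q_\Omega$ be the adjoint of multiplication by $z$.

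For $t\in\Omega\cap\mathbb R$, multiplication by $z-t$ is injective and has the closed range $\{x\mid x(t)=0\}$. Consequently,
$$Q_\Omega-t\ \text{ is surjective},\qquad\ker(Q_\Omega-t)=\mathbb Rk_t,\tag{4.1}$$
where $k_t\in H_\Omega$ represents evaluation at $t$.

*Proof of Theorem 4.1.* A nonempty polyhedral set contains an affine subspace of finite codimension. The hypothesis therefore makes $Y$ or $Z$ finite-dimensional. In (2.1), move the corresponding equations into $G_t$ as pairs of inequalities. The remaining block of $C_t$ is surjective for all $t$, so Lemma 4.3 applies with $J=T$ and $M=\widehat X$.

Conversely, let $-1=t_0<\dots<t_N=1$, and let $\varphi=\psi_j$ on $(t_{j-1},t_j)$, with $\psi_j$ meromorphic on $T$. Choose a polynomial $\pi_j$, vanishing only at the poles of $\psi_j$, such that $\pi_j\psi_j$ is analytic on $T$. Put
$$h_j(t)=(t-t_{j-1})(t_j-t)\pi_j(t)^2,\qquad g_j=h_j\psi_j.$$
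Both functions are analytic on $T$. Moreover, $h_j$ is positive exactly on $(t_{j-1},t_j)$, and $g_j$ vanishes wherever $h_j$ does. Consider the linear program
$$\min\Big\{\sum_{j=1}^Ng_j(t)\mu_j+\sum_{i=0}^N\varphi(t_i)\nu_i\ \Big|\ \sum_jh_j(t)\mu_j+\sum_i\nu_i=1,\ \ \mu_j\ge0,\ \ h_j(t)\mu_j\ge0,\ \ (t-t_i)\nu_i=0\Big\}.$$
If $t\notin(t_{j-1},t_j)$, the constraints force $h_j(t)\mu_j=g_j(t)\mu_j=0$. Hence the program has value $\varphi(t)$.

To make the data affine, choose $\Omega\supset T$ on which all $g_j$ and $h_j$ are bounded and holomorphic. Replace $\mu_j$ by a variable $u_j\in H_\Omega$ subject to $(Q_\Omega-t)u_j=0$. By (4.1), this means $u_j=\mu_jk_t$. The expressions $\mu_j$, $h_j(t)\mu_j$, $g_j(t)\mu_j$ become $\langle1,u_j\rangle$, $\langle h_j,u_j\rangle$, $\langle g_j,u_j\rangle$. Writing the scalar equations as pairs of inequalities, we obtain an affine family on $H_\Omega^N\times\mathbb R^{N+1}\cong\ell_2$. Its objective is linear on the whole space, and hence polyhedral. ∎

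*Proof of Theorem 4.2.* Necessity follows from Proposition 4.4, because the points of nonanalyticity form a closed set.

Conversely, let $\varphi$ be analytic off a countable closed set $F\subset T$ containing $\pm1$. A *model* for an interval or singleton $S\subset T$ consists of a separable Hilbert space $H$, a bounded operator $Q$ on $H$, and functionals $g,h\in H^*$ such that:

(M1) $Q-t$ has closed range for every $t\in\mathbb R$;

(M2) the image of $\ker(Q-t)$ under $(h,g)$ is $\mathbb R\cdot(1,\varphi(t))$ for $t\in S$, and is $\{0\}$ for all other real $t$;

(M3) the complex spectrum of $Q$ lies in the closed disc having $\overline S$ as a diameter.

A singleton $\{a\}$ has the model $H=\mathbb R$, $Q=a$, $h=1$, $g=\varphi(a)$. If an interval is a finite disjoint union of sets with models, their direct sum is a model for it. We will construct a model for $T$.

*Step 1: repairing one parameter.* Given $(H,Q,g,h)$ and $t_0\in\mathbb R$, define $\widetilde Q(y,x)=(t_0y+x,\,Qx)$ on $H\times H$, and let $g,h$ act on $x$.

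For $t\ne t_0$, the range of $\widetilde Q-t$ is $H\times(Q-t)H$, and its kernel projects onto $\ker(Q-t)$. For $t=t_0$, the range is the graph of $Q-t_0$, and the kernel is $H\times\{0\}$. So the range becomes closed at $t_0$, the image in (M2) becomes zero there, and (M1) and (M2) are unaffected elsewhere. The spectrum gains at most the point $t_0$.

*Step 2: an interval $[a,b)$ with $(a,b)\cap F=\emptyset$ has a model.* Extend $\varphi$ holomorphically to a symmetric domain $\Omega\supset(a,b)$ inside the disc with diameter $[a,b]$. Take $\Omega$ so thin that $|\operatorname{Im}\varphi|<1/2$ on it. Then $h=1/(1+\varphi^2)$ and $g=\varphi h$ are bounded, so they belong to $H_\Omega$.

The operator $Q_\Omega$ satisfies (M3), since $\|Q_\Omega-(a+b)/2\|\le(b-a)/2$. Together with (4.1), this gives (M1) and (M2) for $S=(a,b)$ at every $t\ne a,b$. Apply Step 1 at $a$ and at $b$, and add the model for $\{a\}$.

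*Step 3: monotone limits.* Suppose that $c_j\to t_0$ strictly monotonically, and that each half-open interval $[\,\cdot,\cdot)$ between $c_j$ and $c_{j+1}$ has a model $(H_j,Q_j,g_j,h_j)$. We claim that the union of these intervals has a model.

Let $m_j$ and $\ell_j$ be the midpoint and length of the $j$th interval. By (M3) and the spectral radius formula,
$$\Big(\sum_{i\ge0}\ell_j^{-2i}\|(Q_j-m_j)^ix\|^2\Big)^{1/2}$$
is an equivalent Hilbert norm on $H_j$. In this norm $\|Q_j-m_j\|\le\ell_j$, so $\|Q_j-t_0\|\to0$. Multiply each pair $(g_j,h_j)$ by a positive constant to make the norms summable, and form the Hilbert direct sum.

For each complex $z\ne t_0$, all but finitely many $Q_j-z$ are invertible with uniformly bounded inverses. Thus (M3) holds for the sum, and (M1) and (M2) hold at every $t\ne t_0$. Step 1 at $t_0$ proves the claim.

*Step 4: $T$ has a model.* Call $[a,b)$ *bad* if $a<b$ belong to $F$ and $[a,b)$ has no model. Let $F'$ be the set of points every neighborhood of which contains a bad interval. This is a closed subset of $F$.

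Suppose that $a,b\in F$ and $[a,b]\cap F'=\emptyset$. By compactness, for some $\delta>0$ no subinterval of $[a,b]$ shorter than $\delta$ is bad. Divide $[a,b]$ into finitely many closed cells shorter than $\delta$. In each cell that meets $F$, mark its first and last points in $F$. Consecutive marked points either lie in one cell or have no point of $F$ between them. By Step 2 and finite direct sums, $[a,b)$ has a model.

If $F'$ were nonempty, it would have an isolated point $t_0$, being countable and compact. Take $a\in F$ with $a<t_0$ and $[a,t_0)\cap F'=\emptyset$. If $t_0$ is the limit of an increasing sequence in $F$, the preceding paragraph and Step 3 give a model for $[a,t_0)$. Otherwise that paragraph and Step 2 give one. The same argument applies to $[t_0,b)$, where the singleton $\{t_0\}$ is added after Step 3. So no interval sufficiently close to $t_0$ is bad, a contradiction.

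Hence $F'=\emptyset$, and $[-1,1)$ has a model. Adding the singleton $\{1\}$ gives a model for $T$.

*Step 5: the family.* For this model, let $X=H\times H\cong\ell_2$ and
$$D_t=\{(u,w)\mid w=tu,\ \langle h,u\rangle=1\},\qquad f(u,w)=\begin{cases}\langle g,u\rangle&\text{if }w=Qu,\\+\infty&\text{otherwise.}\end{cases}$$
Write the scalar equation as two inequalities. The operators $A_t(u,w)=w-tu$ and $B(u,w)=w-Qu$ are surjective. By (M2), the value function is $\varphi$. The range of $(A_t,B)$ is $\{(y,z)\mid y-z\in(Q-t)H\}$, which is closed by (M1). By Lemma 2.3, $D_t-\operatorname{dom}f$ is closed. ∎

**Example 4.5.** The function $\sin(1/t)$, with any value at $0$, occurs under the closedness condition but not under the polyhedrality condition.

Now let $\varphi\in C^\infty(T)$ be nowhere analytic. It factors boundedly through $W^{1,2}(-1,1)$, with $a_s=\varphi[s,\cdot]$ and $b_t$ the evaluation at $t$. By Theorems 2.5 and 3.1, it is the value function of an affine family on $\ell_2$ with strong duality at every $t$. Yet Proposition 4.4 shows that in *every* affine family with this value function, on any Banach space, the closedness condition holds for at most countably many $t$.

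## 5 Unavoidable Duality Gaps

Solvability of both problems allows much rougher value functions than strong duality does.

**Theorem 5.1.** *Let $\varphi:T\to\mathbb R$ be continuous.*

(a) *There is an affine family on $\ell_2$ with value function $\varphi$ in which $(\mathcal P_t)$ and $(\mathcal D_t)$ have solutions for every $t$.*

(b) *Suppose that $\varphi$ is Lipschitz (resp. differentiable, operator Lipschitz) on no nondegenerate interval. Then, in every affine family with value function $\varphi$ on a Banach (resp. reflexive, Hilbert) space, strong duality holds only for a meager set of parameters.*

*Proof.* (a) By the Weierstrass theorem, $\varphi=\sum_{k\ge0}\pi_k$ for polynomials $\pi_k(s)=\sum_j\pi_{kj}s^j$ with $\max_T|\pi_k|=O(4^{-k})$. Use (3.2) with $E=\ell_2\times\ell_2$ and
$$a_s=\Big(\big((s/2)^j\big)_{j\ge0},\ \big(2^k\pi_k(s)\big)_{k\ge0}\Big).$$
Write $u=(u',u'')$ and $w=(w',w'')$. The continuous linear relations
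$$u'_0=\sigma,\qquad w'_j=2u'_{j+1},\qquad u''_k=2^k\sum_j2^j\pi_{kj}u'_j,\qquad\rho=\sum_k2^{-k}u''_k$$
hold at every $\omega_s$, and hence on $M$. On $M\cap D_t$ they give, in turn, $u'_j=(t/2)^j$, $u''_k=2^k\pi_k(t)$, and $\rho=\varphi(t)$. Thus $M\cap D_t=\{\omega_t\}$.

Let $f=\max\{\rho,\min_T\varphi\}$ on $M$ and $f=+\infty$ elsewhere. The value function is $\varphi$, and $d_t(0)=\min_T\varphi$ is finite. Both problems therefore have solutions.

(b) Consider the countably many sets $S$ of Lemma 3.2. By Lemma 3.3(i), $\varphi$ has the respective regularity on each $\overline S$. So each $\overline S$ has empty interior. ∎

If $\varphi$ satisfies any of the three assumptions in (b), the family in (a) has a finite positive duality gap for a residual set of parameters. The following examples show that each assumption can be met, and they separate the last three classes of the table.

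**Example 5.2.** Let $\varphi$ be continuous and nowhere differentiable. Then it is Lipschitz on no interval. Strong duality fails at a residual set of parameters in every affine family with this value function.

**Example 5.3.** Let $(r_k)$ enumerate the rationals of $T$, and put $\varphi(t)=\sum_k2^{-k}|t-r_k|$. This function is Lipschitz, so it occurs with strong duality at every $t$ on some Banach space. It has a kink in every interval. Hence strong duality fails at a residual set of parameters in every affine formulation on a reflexive space.

**Example 5.4.** A generic $\varphi\in C^1(T)$ is operator Lipschitz on no interval. To see this, fix $j\in\mathbb N$ and a closed interval $I\subset T$ with distinct rational endpoints. The functions whose operator Lipschitz constant on $I$ is at most $j$ form a closed, convex, symmetric subset of $C^1(T)$.

If this subset had an interior point, the constant would be bounded by a multiple of the $C^1$ norm. Uniform approximation by a $C^1$-bounded sequence would then make $|t-t_0|$ operator Lipschitz on $I$, where $t_0$ is the midpoint of $I$. By Theorem 2.5 and Lemma 3.3(i), $|t-t_0|$ would be differentiable on $I$, which is false. Baire's theorem proves the claim.

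Such a $\varphi$ occurs with strong duality at every $t$ on some reflexive space. It also occurs on $\ell_2$ with both problems solvable. Nevertheless, strong duality fails at a residual set of parameters in every affine formulation on a Hilbert space.

We have not determined the classes that correspond to the spaces $\ell_p$ with $p\ne2$. In particular, we do not know how they depend on $p$.
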